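# When Linear Quadratic Pursuer-Turret Guidance Is Nearly Optimal Against a Randomly Maneuvering Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear quadratic guidance laws with finite range and field-of-view limits are derived for a known target maneuver and then re-solved in closed loop. We compare such a law with the best causal law that captures almost surely under Gaussian disturbances. The setting is linear, with a fixed final time, full state information and no saturation. Suppose that the remaining disturbance covariance is at most $\sigma^2$ times the remaining controllability Gramian. We determine the optimal expected effort to within $O(\sigma^2)$, uniformly over all convex capture sets, initial states and time-varying dynamics of a given dimension, and we give an explicit law with this accuracy. If every actuator also carries noise of order $\sigma$, the re-solved law has the same accuracy. For a single constraint and a smooth, nonincreasing ratio of noise to control authority, the re-solved law uses at most $\pi$ times the optimal effort, and $\pi$ is sharp. For a pursuer-turret assembly with noisy actuators, its excess effort is uniformly bounded if and only if the relative degree of the pursuer does not exceed that of the target. Against an ideal target, any strictly proper pursuer dynamics makes its expected effort infinite, although the optimum is finite.

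## I. Introduction

A vehicle carrying a turret or a gimballed sensor completes its task once the target is within range and inside the field of view (FOV). Its terminal requirement is therefore a set. The target may maneuver unpredictably, so the guidance law has to decide how much of this tolerance to keep in reserve.

Classical optimal guidance avoids this decision. The laws in [1–3] impose terminal equalities or quadratic penalties on linearized kinematics. With quadratic penalties, certainty equivalence holds: the deterministic feedback remains optimal under additive white noise. Weiss and Shima [4] replaced point capture by a bound on the miss distance. Jha, Bopardikar, Von Moll and Casbeer [5] treated a pursuer-turret assembly with dynamics of arbitrary order and bounds on both miss distance and pointing error. Their law assumes a known target acceleration and solves a small quadratic program at each instant. We call it the *LQ law*. It aims at the cheapest point of the capture set and keeps no reserve. Certainty equivalence does not apply to it.

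Stochastic guidance has a long history [6], and the limits of separation arguments in it are well recognized [7]. Exact solutions with hard terminal requirements need special structure. When noise enters exactly as the control does, the logarithmic transformation gives the optimal cost [8]. Solutions are also known for Gaussian terminal distributions [9] and for a scalar stochastic target constraint [10].

The closest performance guarantees that we know come from other fields. Messerer et al. [11] prove that certainty-equivalent predictive control loses $O(\sigma^4)$ in smooth unconstrained problems, and show numerically that this can fail near a constraint. Wang and Wang [12] prove constant regret for re-solving in revenue management, excluding boundary cases. A terminal set creates exactly such boundary cases, and the feedback gains become singular at the final time.

In this work, we prove three results for the linearized engagement.

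1. If the control Gramian dominates the disturbance covariance, an explicit formula gives the optimal stochastic cost up to an additive constant. If every actuator is also noisy, the LQ law is optimal up to an additive constant. The constants do not depend on the convex capture set or the initial state, although the cost itself is unbounded (Theorem 1).
2. For one constraint and a nonincreasing ratio of noise to control authority, the LQ law is within the sharp factor $\pi$ of optimal (Theorem 2).
3. For the assembly of [5] with noisy actuators, a comparison of two relative degrees decides whether the excess effort is bounded. For common lag models that fail this test, the expected effort is infinite (Theorem 3).

Section II describes the model. Section III proves Theorems 1 and 2. Section IV applies the analysis to the pursuer-turret assembly.

## II. Engagement Geometry

### A. Linearized Engagement with Random Maneuvers

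We use the linearization of [5]. Let $d^\perp$ be the separation normal to the initial line of sight, whose angle is $\gamma_0$. Let $\psi$ be the turret angle, $\omega$ its slew rate and $\tau$ its normalized torque. Then

$$
\ddot d^\perp=a_T\cos(\theta_{T0}-\gamma_0)-a_P\cos(\theta_{P0}-\gamma_0),\qquad \dot\psi=\frac{a_P}{v_P}+\omega,\qquad \dot\omega=\tau .
$$

Here $a_P,a_T$ are the lateral accelerations of the pursuer and target, $\theta_{P0},\theta_{T0}$ their initial headings, and $v_P$ the pursuer's speed. Both cosines are nonzero. Capture means $|d^\perp|\le R$ and $|\gamma_0-\psi|\le\delta$ at the fixed time $t_f$.

The signals $a_P$, $\tau$ and the random part of $a_T$ are outputs of nonzero proper rational transfer functions, with relative degrees $m_P$, $m_C$ and $m_T$. Their inputs are $u_1+\sigma_P\dot w_1$, $u_2+\sigma_C\dot w_2$ and $\sigma_T\dot w_3$, where $w$ is a standard Brownian motion. The cost weights of [5] are absorbed into the controls. The state is observed exactly.

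Let $z$ be the zero-effort prediction of $(d^\perp,\gamma_0-\psi)$ at $t_f$. The terminal projection gives

$$
dz=B(t)u\,dt+C(t)\,dw, \tag{1}
$$

$$
B=\begin{bmatrix}k_P&0\\ \ell k_P'&k_C\end{bmatrix},\qquad
C=\begin{bmatrix}\sigma_Pk_P&0&\sigma_Tk_T\\ \sigma_P\ell k_P'&\sigma_Ck_C&0\end{bmatrix}. \tag{2}
$$

The constant $\ell$ is $1/(v_P\cos(\theta_{P0}-\gamma_0))$. Each $k_i$ is an impulse response evaluated at $t_{go}=t_f-t$. It is analytic and has a zero of order $m_i+1$ at $t_{go}=0$.

### B. General Reduced Model

More generally, let $z\in\mathbb R^d$ obey (1) on $[t_0,t_f]$, with bounded measurable $B$ and $C$. Define

$$
G(t)=\int_t^{t_f}BB^\top ds,\qquad N(t)=\int_t^{t_f}CC^\top ds,
$$

and assume $G(t)\succ0$ for $t<t_f$. The capture set $K$ is compact and convex with nonempty interior. For the assembly, $K=[-R,R]\times[-\delta,\delta]$.

The cost of a progressively measurable control is its expected effort

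$$
J(u)=\tfrac12\,\mathbb E\int_{t_0}^{t_f}|u|^2dt
$$

if $z(t_f)\in K$ almost surely, and is $+\infty$ otherwise. Thus every finite bound on a cost includes almost sure capture. Let $V=\inf_uJ(u)$.

Without noise, the optimal cost is

$$
W(t,z)=\min_{y\in K}\tfrac12(z-y)^\top G(t)^{-1}(z-y).
$$

Let $\Pi$ be the minimizer. The LQ law is

$$
u=-B^\top p,\qquad p=G^{-1}(z-\Pi), \tag{3}
$$

and its cost is denoted by $J_{\rm LQ}$. The vector $p$ is an outward normal to $K$ at $\Pi$. It is Lipschitz in $z$ with constant $\|G^{-1}\|$, so the closed loop is well defined on $[t_0,t_f)$.

For examples only, we use the following formula from the logarithmic transformation [8]. If $C=B$ and $\xi$ is a standard normal vector, then

$$
V=-\log \Pr\{z(t_0)+G(t_0)^{1/2}\xi\in K\}. \tag{4}
$$

In particular, $V-W$ can grow without bound as $K$ shrinks. The deterministic cost is therefore not an adequate benchmark.

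## III. Optimal Control Problem

### A. Guidance Laws and Their Cost

We consider two conditions, with $\sigma>0$ and $0<\varepsilon\le1$:

$$
\text{(A)}\quad N(t)\preceq\sigma^2G(t),\qquad\qquad \text{(B)}\quad C(t)C(t)^\top\succeq\varepsilon^2\sigma^2B(t)B(t)^\top ,
$$

each for all $t$. Condition (A) is a comparison of Gramians of the kind that governs linear quadratic pursuit-evasion games [13]. Condition (B) says that each actuator carries some noise. Neither requires the noise to be matched to the control.

Every such $K$ has a self-concordant barrier $b$ with parameter $d$ [14]. For the assembly, one can take $b(x)=-\log(R^2-x_1^2)-\log(\delta^2-x_2^2)$. Set $\lambda=500d^4\sigma^2$. For a state $(t,z)$, define

$$
x_0=\arg\min_x\left\{\tfrac12(z-x)^\top G(t)^{-1}(z-x)+\lambda b(x)\right\},\qquad
q_0=\lambda\nabla b(x_0),\qquad E=\big(\lambda\nabla^2b(x_0)\big)^{-1}. \tag{5}
$$

Our estimate of the optimal cost is

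$$
\hat V(t,z)=W(t,z)+\Gamma(t,E),\qquad
\Gamma(t,E)=\tfrac12\int_t^{t_f}\operatorname{tr}\big[C^\top(G+E)^{-1}C\big]ds .
$$

The *centered law* runs in phases. At the start of a phase, it computes (5) and freezes $x_0,q_0,E$. It then applies

$$
u=-B^\top q,\qquad q=q_0+(G+E)^{-1}(z-x_0-Gq_0), \tag{6}
$$

and starts a new phase when $(q-q_0)^\top E(q-q_0)$ reaches $\lambda/4$. Its cost is denoted by $J_{\rm cen}$. Barriers have been used before to keep predictive controllers away from constraints [15].

**Theorem 1.** *There is an absolute constant $c$ such that the following statements hold for every system of Section II.B, every capture set $K$ and every initial state.*

*(a) Under (A),*

$$
|V-\hat V(t_0,z(t_0))|\le c\,d^6\sigma^2,\qquad J_{\rm cen}\le V+c\,d^6\sigma^2 .
$$

*(b) Under (A) and (B),*

$$
J_{\rm LQ}\le V+e^{c\,d^7/\varepsilon^2}\sigma^2 .
$$

The idea of the proof is that, throughout a phase, the LQ law differs from the linear law (6) by a control of bounded energy. Each phase has a fixed chance of lasting until $t_f$. A martingale multiplier supplies the matching lower bound.

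### B. Preliminary Estimates

We write $\|\cdot\|_F$ for the Frobenius norm. The first lemma is a matrix Hardy inequality. Its proof adapts the extrapolation idea used by Culiuc and Treil for the matrix Carleson embedding theorem [16].

**Lemma 1.** *Under (A), every matrix $E\succ0$ satisfies*

$$
\int_{t_0}^{t_f}\|E^{1/2}(G+E)^{-1}B\|_F^2\,dt\le d,\qquad
\int_{t_0}^{t_f}\|E^{1/2}(G+E)^{-1}C\|_F^2\,dt\le30d^4\sigma^2 .
$$

*Proof.* A linear change of coordinates and a scaling of $C$ reduce the claim to $E=I$ and $\sigma=1$. For $a\ge0$, let $S_a=(I+G+aN)^{-1}$. Then $0\preceq S_a\preceq I$ and

$$
\dot S_a=S_a(BB^\top+aCC^\top)S_a .
$$

Integrating the trace gives the first inequality. It also gives $\int\|S_aC\|_F^2dt\le d/a$ for $a>0$.

Let $f_a=\det(I+G+aN)/\det(I+G)$. By (A), $1\le f_a\le(1+a)^d\le e$ for $0\le a\le1/d$. By the adjugate formula, $P(a)=f_aS_aC$ is a polynomial in $a$ of degree at most $d-1$, with values in $L^2(dt)$.

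Hence $Q(x)=xP(x^2/d)$ has degree at most $2d-1$, and $\|Q(x)\|_{L^2}\le ed$ on $[-1,1]$. Bernstein's inequality states that a real polynomial of degree $n$ bounded by $1$ on $[-1,1]$ has derivative at most $n$ in absolute value at $0$. Pairing $Q$ with unit vectors gives

$$
\|S_0C\|_{L^2}=\|Q'(0)\|_{L^2}\le2ed^2 . \qquad\blacksquare
$$

For the rest of the proof of Theorem 1, divide $z$, $u$, $C$ and $K$ by $\sqrt\lambda$. Costs are then measured in units of $\lambda$, and we may take $\lambda=1$ and $\sigma^2=1/(500d^4)$. Lemma 1 gives

$$
\int_{t_0}^{t_f}\|E^{1/2}(G+E)^{-1}C\|_F^2\,dt\le\tfrac1{16}. \tag{7}
$$

The function $\Gamma(t,E)$ is decreasing in $E$. Differentiating it along multiples of $E$ and using (7) gives

$$
\Gamma(t,E/a)\le\Gamma(t,E)+\tfrac1{32}\log a,\qquad a\ge1. \tag{8}
$$

Write $\|v\|_x^2=v^\top\nabla^2b(x)v$. We use three standard properties of the barrier [17, Theorems 4.1.5, 4.1.7 and 4.2.4]. For interior points $x,y$, with $r=\|y-x\|_x$:

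- the closed unit ball of $\|\cdot\|_x$ centered at $x$ lies in $K$;
- $(\nabla b(y)-\nabla b(x))\cdot(y-x)\ge r^2/(1+r)$;
- $\nabla b(x)\cdot(y-x)\le d$.

Let $\bar y$ be the midpoint of $x$ and $y$. The third property gives $\nabla b(\bar y)\cdot(\bar y-x)=\nabla b(\bar y)\cdot(y-\bar y)\le d$. The second, applied to $x$ and $\bar y$, then gives $d-\frac12\nabla b(x)\cdot(y-x)\ge r/2-1$. By continuity,

$$
\|y-x\|_x+\nabla b(x)\cdot(y-x)\le m:=2d+2\qquad\text{for all }y\in K. \tag{9}
$$

In any one phase, choose affine coordinates with $x_0=0$ and $E=I$. This preserves costs and conditions (A) and (B). Then $K$ contains the unit ball, and

$$
|y|+q_0\cdot y\le m\quad(y\in K),\qquad |q_0|\le m-1. \tag{10}
$$

Put $S=(I+G)^{-1}$ and $x=S(z-Gq_0)$. Then

$$
q=q_0+x,\qquad z=x+Gq .
$$

The phase starts with $x=0$ and ends when $|x|=1/2$. Define

$$
U(t,z)=\tfrac12q^\top Gq+q_0\cdot x+\tfrac12|x|^2 .
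$$

This is the deterministic optimal cost for the terminal penalty $q_0\cdot y+\frac12|y|^2$. It satisfies $\nabla U=q$, $\nabla^2U=S$ and $\partial_tU=\frac12|B^\top q|^2$. For any control $u$, with $v=u+B^\top q$, Itô's formula gives

$$
dx=S(Bv\,dt+C\,dw), \tag{11}
$$

$$
d\big(U+\Gamma(t,I)\big)+\tfrac12|u|^2dt=\tfrac12|v|^2dt+q^\top C\,dw. \tag{12}
$$

**Lemma 2.** *Suppose $t<t_f$ and $|x|\le1/2$. Let $E'$ be the matrix obtained by recomputing (5) at $(t,z)$. Then*

$$
|(I+G)(p-q)|\le5m,\qquad |U-W|\le7m^2,\qquad E'\succeq(5m)^{-2}I .
$$

*Proof.* By (10), $|q|\le m$ and

$$
q\cdot(y-x)\le\tfrac32m-\tfrac12|y|\qquad(y\in K). \tag{13}
$$

The ball of radius $1/2$ about $x$ lies in $K$, and $p$ is an outward normal at $\Pi$. Therefore $p\cdot(\Pi-x)\ge|p|/2$. Also $\Pi-x=G(q-p)$, so $(q-p)\cdot(\Pi-x)\ge0$. With (13), these inequalities give

$$
|p|+|\Pi|\le3m .
$$

The first claim follows from $(I+G)(p-q)=p-q+x-\Pi$. The second follows from $m\ge4$ and

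$$
U-W=\tfrac12(p+q)\cdot(\Pi-x)+q_0\cdot x+\tfrac12|x|^2 .
$$

Let $x',q'$ be the recomputed values of $x_0,q_0$. Since $z=x'+Gq'$, we have $(q-q')\cdot(x'-x)\ge0$. Thus (13) gives $q'\cdot(x'-x)\le3m/2$. For a unit vector $e$, apply (9) at $x'$ to the two points $x\pm e/2$ and add. The triangle inequality gives

$$
\|e\|_{x'}\le2m+2q'\cdot(x'-x)\le5m . \qquad\blacksquare
$$

### C. Proof of Theorem 1

**Lower bound.** We use a martingale multiplier, as in stochastic convex duality [18]. Work in the coordinates of the first phase, where $z(t_0)=G(t_0)q_0$. Let $u$ have finite cost. Let

$$
\hat p(t)=q_0+\int_{t_0}^t\eta\,dw
$$

be a martingale with $|\hat p-q_0|\le1$. By (10), $\hat p(t_f)\cdot z(t_f)\le m$. Itô's formula and the Itô isometry give

$$
\mathbb E[\hat p(t_f)\cdot z(t_f)]=q_0^\top G(t_0)q_0+\mathbb E\int\big(\hat p^\top Bu+\operatorname{tr}\eta^\top C\big)dt,
$$

$$
\mathbb E\int|B^\top\hat p|^2dt=q_0^\top G(t_0)q_0+\mathbb E\int\operatorname{tr}(\eta^\top G\eta)\,dt .
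$$

Use $\frac12|u|^2\ge-\hat p^\top Bu-\frac12|B^\top\hat p|^2$. Since $0\in K$, we also have $\frac12q_0^\top G(t_0)q_0\ge W$. Therefore

$$
J(u)\ge W(t_0,z(t_0))-m+\mathbb E\int\operatorname{tr}\big(\eta^\top C-\tfrac12\eta^\top G\eta\big)dt. \tag{14}
$$

Construct $\hat p$ in stages $k=0,1,\dots$. In stage $k$, take $\eta=(G+4^kI)^{-1}C$. End the stage when $\hat p$ has moved a distance $2^{-k-1}$ from its value at the start of the stage. The total displacement is at most $1$.

By (7), the conditional variance available to stage $k$ is at most $4^{-k}/16$. By Doob's inequality, the stage ends before $t_f$ with conditional probability at most $1/4$. The last stage index $k_*$ therefore satisfies $\mathbb Ek_*\le1/3$.

In stage $k$, the integrand in (14) is at least

$$
\tfrac12\operatorname{tr}\big[C^\top(G+4^kI)^{-1}C\big]\ge\tfrac12\operatorname{tr}\big[C^\top(G+4^{k_*}I)^{-1}C\big].
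$$

By (8), its integral is at least $\Gamma(t_0,I)-k_*(\log4)/32$. Hence

$$
V\ge\hat V(t_0,z(t_0))-m-1. \tag{15}
$$

**Number of phases.** Run either the centered law or the LQ law, and divide its trajectory into phases by the same rule. For the LQ law, the phases are only a device of the proof. Call a phase *final* if $|x|<1/2$ at all its times before $t_f$. All probabilities in this step are conditional on the history at the start of the phase.

For the centered law, $v=0$. By (7), (11) and Doob's inequality, a phase is final with probability at least $3/4$.

For the LQ law, $v=(SB)^\top(I+G)(q-p)$. Lemmas 1 and 2 give the pathwise bound

$$
\int_{\rm phase}|v|^2dt\le25m^2d. \tag{16}
$$

By (B), we can write $Bv=C\vartheta$, where $\vartheta=C^+Bv$ and $|\vartheta|\le|v|/(\varepsilon\sigma)$. Here $C^+$ is the pseudoinverse. Thus

$$
\int_{\rm phase}|\vartheta|^2dt\le D:=12500\,m^2d^5/\varepsilon^2 .
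$$

Change measure with the density

$$
Z=\exp\Big(-\int_{\rm phase}\vartheta^\top dw-\tfrac12\int_{\rm phase}|\vartheta|^2dt\Big),\qquad \mathbb EZ^2\le e^D .
$$

By Girsanov's theorem, the drift in (11) disappears under the new measure. The phase is then final with probability at least $3/4$. By the Cauchy–Schwarz inequality, its original probability of being final is at least $\frac9{16}e^{-D}$.

The expected number of phases is therefore at most $4/3$ for the centered law, and at most $2e^D$ for the LQ law. In particular, there is almost surely a final phase. In that phase, $x$ converges by (11). Since $G\to0$, we get $z(t_f)=x(t_f)\in K$. Both laws capture almost surely.

**Upper bounds.** Let $\tau_k$ be the start of phase $k$, with $\tau_k=t_f$ after the final phase. Set $\hat V_k=\hat V(\tau_k,z(\tau_k))$ if $\tau_k<t_f$, and $\hat V_k=0$ otherwise.

At the start of a phase, Lemma 2 gives $U+\Gamma(\cdot,I)\le\hat V_k+7m^2$. At the end of a phase that is not final, Lemma 2 and (8) give

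$$
\hat V_{k+1}\le U+\Gamma(\cdot,I)+7m^2+\tfrac1{16}\log(5m).
$$

This also holds at the end of a final phase, where $\Gamma=0$ and $U\ge-m$. Since $q$ is bounded during the phase, (12) gives, on $\{\tau_k<t_f\}$,

$$
\mathbb E\Big[\tfrac12\int_{\tau_k}^{\tau_{k+1}}|u|^2dt+\hat V_{k+1}\,\Big|\,\mathcal F_{\tau_k}\Big]
\le\hat V_k+15m^2+\mathbb E\Big[\tfrac12\int_{\tau_k}^{\tau_{k+1}}|v|^2dt\,\Big|\,\mathcal F_{\tau_k}\Big].
$$

Sum over $k$, using $\hat V_k\ge0$ and (16). We obtain

$$
J_{\rm cen}\le\hat V_0+20m^2,\qquad J_{\rm LQ}\le\hat V_0+56m^2d\,e^D .
$$

Combine these bounds with (15) and $V\le J_{\rm cen}$, and restore the unit $\lambda$. This proves the theorem. $\blacksquare$

*Remark 1.* Condition (B) cannot be dropped from part (b). Take $K=\{|z_2|\le z_1\le1\}$ and $z(0)=0$. Let $B=I$ and $C=0$ on $[0,1)$, and let $B=C=\operatorname{diag}(a,1)$ on $[1,2]$. Condition (A) holds with $\sigma=1$. The LQ law stays at the vertex until $t=1$, so (4) gives $J_{\rm LQ}\to\infty$ as $a\to0$. Moving first to $(1/2,0)$ shows that $V$ stays bounded.

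*Remark 2.* For the assembly started at $z=0$, (5) gives $E=\operatorname{diag}(R^2,\delta^2)/(2\lambda)$. Under (A), the cost of meeting the hard limits is thus within $O(\sigma^2)$ of the cost of an ordinary quadratic terminal penalty. The weights of that penalty are inversely proportional to the squared tolerances.

### D. Particular Case of a Single Constraint

The constants in Theorem 1 are large and have not been optimized. For one constraint, the worst-case ratio can be found exactly.

**Theorem 2.** *Let $d=1$ and $K=[-R,R]$. Suppose that, on $[t_0,t_f)$, $B$ is continuous and nonzero, and $\nu=|C|^2/|B|^2$ is positive, continuously differentiable and nonincreasing. Then, for every initial state,*

$$
J_{\rm LQ}\le\pi V .
$$

*No smaller constant is valid, even when $C=B$.*

*Proof.* Use $g=G(t)$ as a backward clock, starting at $g_0=G(t_0)$. Only the component of $u$ along $B^\top$ matters. In this clock, the control gain is $1$ and the noise variance rate is $\nu(g)$, with $\nu'\ge0$. Also $p=\operatorname{sgn}(z)(|z|-R)_+/g$.

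*Step 1: Two auxiliary functions.* Let $\Phi$ be the standard normal distribution function, and let $\mu(y)=\Phi(-y)/\Phi'(y)$ be the Mills ratio. For $y\ge0$, we have $\mu'=y\mu-1<0$. Define

$$
h(y)=\pi\Phi(y)\quad(y\le0),\qquad h(y)=\frac\pi2+\frac{y^2}2+\int_0^y\mu\quad(y\ge0).
$$

Since $\mu(0)=\pi\Phi'(0)$, the function $h$ is increasing and $C^2$. Direct differentiation gives

$$
h''-|y|h'+y_+^2=0,\qquad h'\ge y_+,\qquad h'-yh''\ge0. \tag{17}
$$

Define $\Theta$ on $[0,\infty)$ by $\Theta(h(y))=-\log\Phi(-y)$ and $\Theta(0)=0$. For $X\le\pi/2$, this is $\Theta(X)=-\log(1-X/\pi)$. For $y\ge0$,

$$
\Theta'(h(y))=\frac1{\mu(y+\mu)} .
$$

The denominator tends to $1$ as $y\to\infty$, and it is nonincreasing. To see this, put $I_j=\int_0^\infty s^je^{-ys-s^2/2}ds$. Then $\mu(y+\mu)=1-I_1+I_0^2$, whose derivative is $I_2-2I_0I_1$. Moreover,

$$
2I_0I_1\ge\int_0^\infty\!\!\int_0^\infty(s+s')e^{-y(s+s')-(s+s')^2/2}ds\,ds'=I_2 .
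$$

Thus $\Theta$ is convex and $1/\pi\le\Theta'\le1$. Differentiating its definition twice and using (17) gives, at $X=h(y)$,

$$
\Theta'^2-\Theta''=\Theta'\,(2r-r^2),\qquad r(y)=y_+/h'(y). \tag{18}
$$

The function $r$ is nondecreasing, with values in $[0,1)$.

*Step 2: Gradient bounds.* Fix $g_1\in(0,g_0)$. Let $F(g,z)$ be the expected effort of the LQ law until the clock reaches $g_1$, plus the expected value of $W$ at that time. Then $F$ is even in $z$, and

$$
F_g=\tfrac\nu2F_{zz}-pF_z+\tfrac12p^2,\qquad F(g_1,\cdot)=W(g_1,\cdot).
$$

This equation is uniformly parabolic on $[g_1,g_0]$, with Lipschitz drift. By standard regularity [19], $F$ is a classical solution for $g>g_1$. Its derivative $\zeta=F_z$ is continuous up to $g_1$, has linear growth, and is a strong solution of

$$
\zeta_g=\tfrac\nu2\zeta_{zz}-p\zeta_z-p_z\zeta+pp_z,\qquad \zeta(g,0)=0. \tag{19}
$$

We apply the comparison principle on half-lines. The source $pp_z$ is nonnegative for $z>0$, so $\zeta\ge0$ there. On $z>R$, the function $p$ also solves (19), so $\zeta\ge p$.

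Now put $y=(z-R)/\sqrt{\nu g}$ and $\bar\zeta=\sqrt{\nu/g}\,h'(y)$. For constant $\nu$, (17) shows that $\bar\zeta$ solves the differential equation in (19) on $z>0$. It also gives $\partial_\nu\bar\zeta\ge0$. Since $\nu'\ge0$, the function $\bar\zeta$ is a supersolution, and it dominates the initial and boundary data. Hence

$$
0\le p\le\zeta\le\bar\zeta\qquad(z\ge0). \tag{20}
$$

*Step 3: A lower bound for every control.* Let $a(g)=F(g,0)$. By (20), this is the minimum of $F(g,\cdot)$, so $a'=\frac\nu2F_{zz}(g,0)\ge0$. Define

$$
X=\frac{F-a}\nu,\qquad \Psi=\frac a\pi+\nu\,\Theta(X)\ \ge\ \frac F\pi .
$$

Integrating (20) gives $0\le X\le h(y)$ for $z\ge0$. A direct calculation yields

$$
\Psi_g-\tfrac\nu2\Psi_{zz}+\tfrac12\Psi_z^2
=a'\Big(\frac1\pi-\Theta'\Big)+\nu'(\Theta-X\Theta')
+\tfrac12\big[(\Theta'^2-\Theta'')\zeta^2-\Theta'(2p\zeta-p^2)\big].
$$

The first two terms are nonpositive. For the last, take $z\ge0$ and write $X=h(y_0)$ with $-\infty\le y_0\le y$. If $\zeta>0$, then (20) gives

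$$
1\ge p/\zeta\ge r(y)\ge r(y_0).
$$

The bracket is then nonpositive by (18). If $\zeta=0$, it vanishes. The case $z<0$ follows by symmetry.

At $g=g_1$, we have $\Psi\le W$, because $a=0$ and $\Theta'\le1$. By Itô's formula, $\Psi(g_0,z(t_0))$ is at most the expected effort of any square-integrable control up to $g_1$, plus the expected value of $W$ at $g_1$.

If the control captures, the conditional mean of $z(t_f)$ lies in $K$. Jensen's inequality then bounds this value of $W$ by the conditional remaining effort. Thus $\Psi\le V$, and $F\le\pi V$, at the initial state.

Theorem 1(a) gives $V<\infty$. Letting $g_1\to0$ shows that the expected effort of the LQ law is at most $\pi V$. At clock value $g_1$, we also have $\mathbb E\operatorname{dist}(z,K)^2\le2\pi g_1V$. The law therefore captures almost surely.

*Step 4: Sharpness.* Take $C=B$, $g_0=1$ and $z(t_0)=R+y$, with $y<0$ fixed. As $R\to\infty$, (4) gives $V\to-\log\Phi(-y)$.

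Until it reaches $-R$, the trajectory agrees with that of the one-sided law $p=(z-R)_+/g$. For this law, $Y=(z-R)/\sqrt g$ and $s=-\log g$ satisfy

$$
dY=-\tfrac12|Y|\,ds+d\tilde w ,
$$

where $\tilde w$ is a Brownian motion. The effort is $\frac12\int Y_+^2ds$. By (17), $h(Y_s)+\frac12\int_0^sY_+^2$ is a martingale.

The scale density of $Y$ is $e^{y|y|/2}$, so $Y_s\to-\infty$ almost surely. Comparison with the Ornstein–Uhlenbeck process of drift $-Y/2$ shows that $h(Y_s)$ is uniformly integrable. The one-sided effort therefore has mean $h(y)$. By monotone convergence,

$$
\liminf_{R\to\infty}\frac{J_{\rm LQ}}V\ge\frac{\pi\Phi(y)}{-\log(1-\Phi(y))}.
$$

The right side tends to $\pi$ as $y\to-\infty$. $\blacksquare$

*Remark 3.* Without the FOV limit, the assembly reduces to a specified miss distance problem as in [4], with $\nu=\sigma_P^2+\sigma_T^2k_T^2/k_P^2$. For first-order lags with time constants $\tau_P\le\tau_T$, the ratio $|k_T''/k_P''|$ is nondecreasing in $t_{go}$. By the monotone form of l'Hôpital's rule, so is $|k_T/k_P|$. Theorem 2 therefore applies whenever $\sigma_T>0$ and the pursuer's lag is no longer than the target's. No actuator noise is needed.

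## IV. Effect of the Pursuer and Target Dynamics

We return to the two-constraint model (2).

**Theorem 3.** *Fix the dynamics, the intensities $\sigma_P,\sigma_C,\sigma_T>0$, and $T>0$.*

*(a) The optimal cost $V$ is finite for all $R,\delta>0$ and all initial states.*

*(b) The excess $J_{\rm LQ}-V$ is bounded uniformly over $R,\delta>0$, initial states and flight times at most $T$ if and only if $m_P\le m_T$.*

*(c) Suppose*

$$
\beta:=\frac{2m_P+3}{2m_T+3}\ge\frac{11}9 .
$$

*Then the expected effort of the LQ law is infinite for all $R,\delta>0$, all initial states and all positive flight times. This covers every case with $m_P>m_T$ and $m_T\le3$.*

*Proof of (a).* Let $K$ contain the ball of radius $r$ about $0$. Put

$$
t_j=t_f-2^{-j}(t_f-t_0),\qquad \xi_j=\int_{t_{j-1}}^{t_j}C\,dw .
$$

Cancel the initial state with the control $-B^\top G(t_0)^{-1}z(t_0)$. Whenever $|\xi_j|>r/(j(j+1))$, add $-B^\top G(t_j)^{-1}\xi_j$ on $[t_j,t_f]$. The terminal state is the sum of the uncancelled increments, so it has norm at most $r$.

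We have $\mathbb E|\xi_j|^2=O(2^{-j})$. Since $G$ is analytic and positive definite for $t_{go}>0$, we also have $\|G(t_j)^{-1}\|\le2^{O(j)}$. Gaussian tail bounds show that the $L^2$ norms of the added controls are summable. Thus $V<\infty$.

*Proof of (b), sufficiency.* As $t_{go}\to0$, the leading terms in (2) give

$$
G_{11}\asymp t_{go}^{2m_P+3},\qquad
\limsup\frac{G_{12}^2}{G_{11}G_{22}}\le\frac{(2m_P+1)(2m_P+3)}{(2m_P+2)^2}<1 .
$$

Hence $(G^{-1})_{11}\asymp t_{go}^{-2m_P-3}$. If $m_P\le m_T$, condition (A) holds with the finite constant

$$
\sigma^2=\max(\sigma_P^2,\sigma_C^2)+\sigma_T^2\sup_{0<t_{go}\le T}(G^{-1})_{11}\int_0^{t_{go}}k_T^2 .
$$

Condition (B) holds with $\varepsilon\sigma=\min(\sigma_P,\sigma_C)$. Theorem 1(b) applies.

*Reduction near one edge.* From now on, $m_P>m_T$. Write $g=G_{11}$ and $n=N_{11}\asymp t_{go}^{2m_T+3}$. Let $M=\int C\,dw$ and $\bar z=z_1-R$. As long as

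$$
z_1>-R,\qquad |z_2-G_{12}\bar z_+/g|<\delta, \tag{21}
$$

the optimality conditions for $\Pi$ give $p=(\bar z_+/g,0)$. Therefore

$$
u_1=-k_P\frac{\bar z_+}g,\qquad
d\bar z=-k_P^2\frac{\bar z_+}g\,dt+dM_1,\qquad
dz_2=-\ell k_Pk_P'\frac{\bar z_+}g\,dt+dM_2. \tag{22}
$$

*Proof of (b), necessity.* Start at $z=(R,0)$ with flight time $T_0$, and let $\mathcal I$ be the first half of the flight. If $J_{\rm LQ}=\infty$, there is nothing to prove.

Otherwise, add to the realized process $u_1$ a deterministic function supported on $\mathcal I$ and orthogonal to $k_P$ and $k_P'$. This leaves the terminal state unchanged. Optimizing over the added function gives

$$
J_{\rm LQ}-V\ge\tfrac12\operatorname{dist}^2_{L^2(\mathcal I)}\big(\mathbb Eu_1,\ \operatorname{span}\{k_P,k_P'\}\big). \tag{23}
$$

Let $R,\delta\to\infty$. The probability that (21) fails on $\mathcal I$ tends to zero. The Lipschitz bound on $p$ gives uniform second moments. Thus $\mathbb Eu_1$ converges in $L^2(\mathcal I)$ to the mean command of (22), started at $\bar z=0$.

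Now write $t_{go}=T_0\rho$ and $\bar z=\sqrt{n(t_0)}\,X$, and let $T_0\to0$. The coefficients converge uniformly for $\rho\in[1/2,1]$. In the limit, $X$ starts at $0$ and runs as $\rho$ decreases from $1$. It has drift $-(2m_P+3)X_+/\rho$ and variance rate $(2m_T+3)\rho^{2m_T+2}$.

After division by $n(t_0)/g(t_0)$, the right side of (23) converges to a positive multiple of

$$
\operatorname{dist}^2_{L^2[1/2,1]}\big(\rho^{-m_P-2}\,\mathbb EX_+,\ \operatorname{span}\{\rho^{m_P},\rho^{m_P+1}\}\big).
$$

This distance is positive, because $\mathbb EX_+$ is asymptotic to a positive multiple of $\sqrt{1-\rho}$ as $\rho\uparrow1$. Since $n(t_0)/g(t_0)\to\infty$, the excess is unbounded.

*Proof of (c).* We show that paths which stay near the range limit contribute infinite effort.

Start (22) at a time $t_1$ close to $t_f$. Put $Y=\bar z/\sqrt n$ and $s=\log(n(t_1)/n)$. Then

$$
dY=(Y/2-\beta_sY_+)\,ds+d\tilde w,\qquad \beta_s=\frac{d\log g}{d\log n}.
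$$

By analyticity, $\beta_s\to\beta$ exponentially fast. The effort per unit of $s$ is $\frac12\beta_s(n/g)Y_+^2$, and $n/g\asymp e^{(\beta-1)s}$.

First replace $\beta_s$ by $\beta$. The generator is then symmetric for the weight $\varpi(y)=e^{y^2/2-\beta y_+^2}$. Let $\Lambda_L$ be the smallest Dirichlet eigenvalue of its negative on $(-L,L)$. We claim that $\Lambda_L<\beta-1$ for large $L$.

Put $\kappa=2\beta-1\ge13/9$ and $A=\sqrt{\pi/2}$. Take

$$
f(y)=e^{-y^2/2}(1+y/3)\quad(y\le0),\qquad f(y)=1+\sqrt\kappa\,y/3\quad(y\ge0).
$$

Gaussian integration gives

$$
\int\big(f'^2-2(\beta-1)f^2\big)\varpi\,dy
=\frac A9+(2-\kappa)\Big(\frac{10A}9-\frac23\Big)
+\frac1{\sqrt\kappa}\Big(\frac{10A}9+\frac23\Big)-\sqrt\kappa\Big(A+\frac23\Big).
$$

The right side decreases in $\kappa$ and is less than $-0.05$ at $\kappa=13/9$. Cutting off $f$ and applying the Rayleigh principle proves the claim. Fix such an $L>1$.

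Suppose $|Y_0|<1$. Let $\mathcal E_s$ be the event that $|Y|<L$ on $[0,s]$ and $Y_s>1$. With constant $\beta$, the eigenfunction expansion gives $\Pr(\mathcal E_s)\ge c_1e^{-\Lambda_Ls}$ for large $s$, with $c_1>0$.

Since $\int(\beta_s-\beta)^2ds<\infty$, the Girsanov densities between the two stopped processes have all moments bounded uniformly in $s$. By Hölder's inequality, for each $a>1$ the actual process satisfies

$$
\Pr(\mathcal E_s)\ge c_ae^{-a\Lambda_Ls}
$$

for large $s$, with $c_a>0$. Choose $a$ so that $a\Lambda_L<\beta-1$. The expected effort accumulated before $|Y|$ reaches $L$ is then infinite.

It remains to keep (21) valid on these paths. While $|Y|<L$, the term $G_{12}\bar z_+/g$ and the accumulated drift of $z_2$ are both $O((t_f-t_1)^{1/2})$. The equation for $\bar z$ also gives $M_1-M_1(t_1)=O(\sqrt{n(t_1)})$. Write

$$
dM_2=\chi\,dM_1+dM_\perp,\qquad \chi=\frac{(CC^\top)_{12}}{(CC^\top)_{11}} .
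$$

The Gaussian martingale $M_\perp$ is independent of $M_1$. The function $\chi$ is analytic near $t_f$, because $2m_P+1>2m_T+2$. Integration by parts gives $\int_{t_1}^t\chi\,dM_1=O(\sqrt{n(t_1)})$ on the same paths.

Take $t_1$ sufficiently close to $t_f$, and suppose $|z_2(t_1)|<\delta/2$. The event $\sup|M_\perp-M_\perp(t_1)|<\delta/4$ has positive probability and is independent of $Y$. On this event, (21) holds until $|Y|$ reaches $L$. The LQ law therefore has infinite conditional expected effort from every state with $|Y_0|<1$ and $|z_2(t_1)|<\delta/2$.

Finally, both actuators are noisy and the feedback has linear growth on $[t_0,t_1]$. By Girsanov's theorem, the law of $z(t_1)$ is equivalent to a nondegenerate Gaussian law. This open set of states is reached with positive probability from every initial state. $\blacksquare$

*Remark 4.* The turret's relative degree $m_C$ plays no role in the criterion. An ideal target has $m_T=0$, so a single pursuer lag, however short, makes the expected effort of the LQ law infinite. The proof of part (a) shows that keeping a reserve inside the capture set removes this divergence.

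## V. Conclusion

The re-solved linear quadratic law was compared with the best causal law under an almost sure capture requirement. When the control Gramian dominates the disturbance covariance, the optimal cost and a nearly optimal law are explicit for every convex capture set. With noisy actuators, the re-solved law is also optimal up to an additive constant. For one constraint with a nonincreasing noise ratio, its worst-case cost ratio is exactly $\pi$. For the pursuer-turret assembly with noisy actuators, its excess effort is uniformly bounded exactly when $m_P\le m_T$.

All results concern the linearized model with exact state information and unbounded commands. The best constants in Theorem 1 remain open. We have also not decided whether the expected effort is finite when $1<\beta<11/9$, a range that requires $m_T\ge4$.
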